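# A Short Proof of the Corrected Error Formula for Nonsparse Signals Reconstructed in the DCT Domain

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stanković and Brajović gave a formula for the mean square error in the $K$ largest discrete cosine transform (DCT) coefficients of a noisy nonsparse signal, reconstructed at their true positions from $M$ random samples out of $N$. As an equality for every signal, the formula is false. We give a short proof of its correct form. For the linearized error, which is the quantity evaluated in the original derivation, we obtain an exact identity for every signal and all $K\le M<N$. It differs from the published formula by one explicit factor, whose mean over random component positions is $1+O(N^{-1/2})$. The proof uses only the orthogonality of the DCT matrix and a bound on its entries. We also justify the linearization. If $K\log(2K)/M\to0$, the least squares reconstruction has asymptotically the same mean square error, conditionally on a stability event whose probability tends to one.**

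***Index Terms*—Compressed sensing, discrete cosine transform, least squares, missing samples, sampling without replacement.**

## I. Introduction

Many signals, audio among them, have most of their energy in a few DCT coefficients. When some samples are missing, these coefficients can be fitted to the samples that remain. The weaker components, which are left out of the fit, then disturb the result.

The main theorem of Stanković and Brajović [1, Theorem 2 and (23)] measures this disturbance. Suppose that $M$ of $N$ samples are available at random, with $1\ll M\ll N$, and that the additive noise has variance $\sigma_\varepsilon^2$. Let $\mathbf X_T$ contain the $K$ largest coefficients, let $\mathbf X_K$ be their reconstruction, and let $r$ be the sum of the other components. The theorem gives the mean square error (MSE) as

$$
\mathbb E\|\mathbf X_K-\mathbf X_T\|^2=\frac{K(N-M)}{M(N-1)}\|r\|^2+\frac{KN}{M}\sigma_\varepsilon^2 . \tag{1}
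$$

Counterparts have been given for the discrete Fourier transform (DFT) [2] and for images [3]. Exact formulas with different constants are known for Gaussian and for uniformly random orthonormal measurements [4], [5].

The derivation in [1] treats one component at a time. It computes moments of products of cosines in several cases, and argues for Gaussianity by an Edgeworth expansion. It then adds the variances under the assumption that the contributions are uncorrelated. Finally, it models the least squares step as a multiplication by $N/M$. Some of these steps are approximations, and (1) can be wrong by a factor of two even for large $M$ (Example 1). It therefore cannot be proved literally.

We treat $r$ as a single vector. Since it is orthogonal to the retained basis functions, the error it causes is a random partial sum of vectors whose total is zero. One counting identity gives the MSE, and one transposition averages it over the component positions. No trigonometric calculation, Gaussian approximation, or independence of components is needed. This argument, in Lemma 1 and Theorem 1, replaces the whole derivation of (1) in [1]. Theorem 2 then justifies the multiplication by $N/M$ when $K\log(2K)\ll M$, on an event of probability tending to one.

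The amplitudes are arbitrary throughout. Random component positions are the setting of Theorem 1 and Example 4 of [1]. As in the proof in [1], the reconstructed positions are taken to be those of the $K$ largest components, and their detection is not studied.

The counting identity is the classical variance formula for sampling without replacement [6]. The closest earlier argument we know is that of Cohen, Davenport and Leviatan [7]. They use the decomposition (3) below and the orthogonality of the whole residual to bound the error from above, for independent samples. The same linearization is standard in survey regression [8]. We use it here to obtain an identity, and add the average over positions and the matching lower bound for least squares.

Section II fixes the notation and Section III gives the counting identity. The error formula is proved in Section IV and transferred to least squares in Section V.

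## II. Basic Definitions

For $0\le k,n\le N-1$, the DCT basis functions are

$$
u_k(n)=a_k\cos\left(\frac{\pi(2n+1)k}{2N}\right),
$$

where $a_0=\sqrt{1/N}$ and $a_k=\sqrt{2/N}$ otherwise. The matrix $[u_k(n)]$ is orthogonal and $u_k(n)^2\le 2/N$. The theorems use no other property of the DCT. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix.

Let $1\le K\le M<N$. The signal and its residual are

$$
x=\sum_{l=1}^N A_lu_{k_l}+\varepsilon,\qquad r=\sum_{l>K}A_lu_{k_l}.
$$

The real amplitudes satisfy $|A_1|\ge\dots\ge|A_N|$, and $(k_1,\dots,k_N)$ is an ordering of $0,\dots,N-1$. The positions are called *random* if this ordering is uniformly distributed. The noise samples are uncorrelated, with mean zero and variance $\sigma_\varepsilon^2$. The energy $\|r\|^2=\sum_{l>K}A_l^2$ is denoted by $\|\mathbf X^C_{T_z}-\mathbf X^C\|_2^2$ in [1].

Put $\mathbf X_T=(A_1,\dots,A_K)^T$ and $\mathbf v_n=(u_{k_1}(n),\dots,u_{k_K}(n))^T$. Then $x(n)=\mathbf v_n^T\mathbf X_T+r(n)+\varepsilon(n)$, and

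$$
\sum_n\mathbf v_n\mathbf v_n^T=\mathbf I,\qquad \sum_n r(n)\mathbf v_n=\mathbf 0,\qquad \|\mathbf v_n\|^2\le\frac{2K}{N}. \tag{2}
$$

## III. Reduced Set of Observations

The set $\mathcal M$ of available indices is a uniformly random $M$-element subset of $\{0,\dots,N-1\}$. This set, the positions, and the noise are independent.

Let $\mathbf X_K$ minimize $\sum_{n\in\mathcal M}(x(n)-\mathbf v_n^T\mathbf X)^2$ over $\mathbf X$, as in [1, (14)]. Define

$$
\mathbf H=\frac NM\sum_{n\in\mathcal M}\mathbf v_n\mathbf v_n^T,\qquad
\mathbf b=\frac NM\sum_{n\in\mathcal M}\big(r(n)+\varepsilon(n)\big)\mathbf v_n .
$$

Whenever $\mathbf H$ is invertible, the normal equations give

$$
\mathbf X_K-\mathbf X_T=\mathbf H^{-1}\mathbf b. \tag{3}
$$

The proof in [1] takes the disturbance in the DCT of the available samples and multiplies it by $N/M$. This amounts to replacing $\mathbf H$ by its mean $\mathbf I$, so the quantity evaluated there is $\mathbb E\|\mathbf b\|^2$. We call $\mathbf b$ the *linearized error*.

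**Lemma 1:** If vectors $\mathbf f_0,\dots,\mathbf f_{N-1}$ of a Euclidean space sum to zero, then

$$
\mathbb E\Big\|\sum_{n\in\mathcal M}\mathbf f_n\Big\|^2=c\sum_n\|\mathbf f_n\|^2,\qquad c=\frac{M(N-M)}{N(N-1)}.
$$

*Proof:* The sum over $\mathcal M$ is minus the sum over its complement, so its squared norm is $-\sum_{n\in\mathcal M,\,m\notin\mathcal M}\langle\mathbf f_n,\mathbf f_m\rangle$. Each ordered pair $n\ne m$ appears here with probability $c$, and $-\sum_{m\ne n}\mathbf f_m=\mathbf f_n$. ∎

## IV. Nonsparse Signal Reconstruction

**Theorem 1:** For all $1\le K\le M<N$, all amplitudes, and all fixed positions,

$$
\mathbb E\|\mathbf b\|^2=\gamma\,\frac{K(N-M)}{M(N-1)}\|r\|^2+\frac{KN}{M}\sigma_\varepsilon^2, \tag{4}
$$

where

$$
\gamma=\frac{N}{K\|r\|^2}\sum_n\|\mathbf v_n\|^2r(n)^2
$$

and $\gamma=1$ if $r=0$. For random positions, (4) holds with $\gamma$ replaced by its mean $\bar\gamma$, and

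$$
\big|\sqrt{\bar\gamma}-1\big|\le\frac{2}{\sqrt N}. \tag{5}
$$

*Proof:* Averaging over the noise gives

$$
\mathbb E\big[\|\mathbf b\|^2\mid\mathcal M\big]=\frac{N^2}{M^2}\left(\Big\|\sum_{n\in\mathcal M}r(n)\mathbf v_n\Big\|^2+\sigma_\varepsilon^2\sum_{n\in\mathcal M}\|\mathbf v_n\|^2\right). \tag{6}
$$

By (2) and Lemma 1, the first term in parentheses has mean $c\sum_n\|\mathbf v_n\|^2r(n)^2$. The second has mean $\sigma_\varepsilon^2KM/N$, since $\sum_n\|\mathbf v_n\|^2=K$. This proves (4).

For random positions and $r\ne0$, put $t_l=(\mathbb E\|u_{k_l}r\|^2)^{1/2}$, where the product is pointwise. Since $\sum_lu_{k_l}(n)^2=1$, the vector $(t_1,\dots,t_N)$ has norm $\|r\|$.

Exchanging $k_1$ and $k_l$ preserves the distribution of the positions. For $l\le K$ it leaves $r$ unchanged, so $t_l=t_1$ and $\bar\gamma\|r\|^2=Nt_1^2$. For $l>K$ it turns $u_{k_l}r$ into $u_{k_1}r+A_lu_{k_1}(u_{k_1}-u_{k_l})$. The triangle inequality therefore gives

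$$
|t_l-t_1|\le|A_l|\sqrt{2/N}\,\sqrt2=2|A_l|/\sqrt N .
$$

Thus $(t_1,\dots,t_N)$ is within distance $2\|r\|/\sqrt N$ of $(t_1,\dots,t_1)$, whose norm is $\sqrt{\bar\gamma}\,\|r\|$. Comparing the two norms proves (5). ∎

If $\|\mathbf v_n\|$ does not depend on $n$, then $\gamma=1$ and (4) is exactly the right side of (1). In particular, the same proof, with complex conjugates inserted, gives that value for every signal in the unitary DFT basis. For the DCT the factor cannot be dropped.

*Example 1:* Let $K=1$, $k_1=k$ with $0<k<N/2$, and $r=A_2u_{N-k}\ne0$. Then

$$
\gamma=N\sum_nu_k(n)^2u_{N-k}(n)^2=\frac1N\sum_n\sin^2\left(\frac{\pi(2n+1)k}{N}\right)=\frac12 .
$$

Without noise, the linearized MSE is half the value in (1). By Theorem 2 below, the same holds asymptotically for least squares. This exceptional position appears in [1, (11)], but is neglected in the proof of (1).

If the positions of these two components are random instead, then $\bar\gamma=\big(N-\sum_{k,n}u_k(n)^4\big)/(N-1)$. For $N\ge3$ the DCT entries do not all have the same modulus, so the double sum exceeds one and $\bar\gamma<1$. Hence (5) cannot be replaced by $\bar\gamma=1$.

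## V. Least Squares Reconstruction

We now restore the matrix $\mathbf H^{-1}$ in (3). Some sampling sets must be excluded, because the reconstruction may be undefined. For instance, let $N$ be even, $M\le N/2$, and $K=2$ with retained positions $0$ and $N/2$. The functions $u_0$ and $u_{N/2}$ agree on half of the indices, so $\mathbf H$ is singular with positive probability.

**Theorem 2:** Assume that $\delta=(K\log(2K)/M)^{1/4}\to0$, which holds in particular when $K$ is fixed and $M\to\infty$. Let $\Omega$ be the event $\|\mathbf H-\mathbf I\|\le\delta$. For fixed or random positions, $\mathbb P(\Omega)\to1$ and

$$
\mathbb E\big[\|\mathbf X_K-\mathbf X_T\|^2\mid\Omega\big]=(1+o(1))\,\mathbb E\|\mathbf b\|^2, \tag{7}
$$

uniformly in $N>M$, the signal, and the noise. In particular, for random positions and arbitrary amplitudes,

$$
\mathbb E\big[\|\mathbf X_K-\mathbf X_T\|^2\mid\Omega\big]=(1+o(1))\left(\frac{K(N-M)}{M(N-1)}\|r\|^2+\frac{KN}{M}\sigma_\varepsilon^2\right). \tag{8}
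$$

The proof is in Appendix A. No restriction on $K$ is stated in [1, Theorem 2], but (8) fails when $K$ is proportional to $M$. The next example shows this, using a trace identity as in [9] and Jensen's inequality in the spirit of [10].

*Example 2:* Take random positions, no noise, and a single residual component. Let $\mathbf c_k$ be the restriction of $u_k$ to $\mathcal M$, so that $\sum_k\mathbf c_k\mathbf c_k^T=\mathbf I_M$. Put $\mathbf A=[\mathbf c_{k_1},\dots,\mathbf c_{k_K}]$ and $\mathbf G=\mathbf A^T\mathbf A$. Let $\Omega'$ be any event of positive probability, determined by $\mathcal M$ and $k_1,\dots,k_K$, on which $\mathbf G$ is invertible.

On $\Omega'$ we have $\sum_k\|\mathbf G^{-1}\mathbf A^T\mathbf c_k\|^2=\operatorname{tr}\mathbf G^{-1}$, and each retained column contributes one. The squared error, averaged over $k_{K+1}$, is therefore $\|r\|^2(\operatorname{tr}\mathbf G^{-1}-K)/(N-K)$.

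Next, $(\mathbf G^{-1})_{ll}=d_l^{-2}$, where $d_l$ is the distance from $\mathbf c_{k_l}$ to the span of the other retained columns. When those columns are linearly independent, the squared distances of the remaining $N-K+1$ columns to their span sum to $M-K+1$. Hence $\mathbb E[d_l^2\mathbf 1_{\Omega'}]\le(M-K+1)/(N-K+1)$, and Jensen's inequality gives

$$
\mathbb E\big[\|\mathbf X_K-\mathbf X_T\|^2\mid\Omega'\big]\ge\frac{K\|r\|^2}{N-K}\left(\mathbb P(\Omega')\frac{N-K+1}{M-K+1}-1\right).
$$

Let $M\to\infty$ with $M\le N/2$, $K/M\to\kappa\in(0,1)$, and $\mathbb P(\Omega')\to1$. The bound then exceeds the right side of (1) by a factor of at least $1/(1-\kappa)-o(1)$.

## VI. Conclusion

For the linearized error, the corrected form of (1) follows from one application of the variance formula for sampling without replacement. With random component positions it agrees with the published formula up to a factor $1+O(N^{-1/2})$, for all amplitudes and all $K\le M<N$. For least squares at the true positions, the same value holds asymptotically on the stability event when $K\log(2K)=o(M)$. It fails in general when $K$ is proportional to $M$. The logarithmic gap between these two ranges is not settled here.

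## Appendix A
## Proof of Theorem 2

Fix the positions. We may assume that $\delta<1$ and $2K/M\le\delta/2$. Let $B$ be the complement of $\Omega$, and put $\eta=\mathbb P(\|\mathbf H-\mathbf I\|>\delta/2)$, so that $\mathbb P(B)\le\eta$.

*Probability of the excluded sets:* Apply Lemma 1 to the matrices $\frac NM(\mathbf v_n\mathbf v_n^T-\mathbf I/N)$ in the Frobenius norm. By (2) and $c\le M/N$,

$$
\mathbb E\|\mathbf H-\mathbf I\|_F^2\le\frac NM\sum_n\|\mathbf v_n\|^4\le\frac{2K^2}{M}.
$$

Hence $\eta\le8K^2/(M\delta^2)$, which tends to zero for bounded $K$.

Only for unbounded $K$ do we need the matrix Chernoff inequality [11, Theorem 2.2], in the following form. Let $\mathbf H$ be the sum of a uniform sample, without replacement, from a finite family of positive semidefinite $K\times K$ matrices of norm at most $R$. If $\mathbb E\mathbf H=\mathbf I$, then $\mathbb P(\|\mathbf H-\mathbf I\|\ge t)\le2Ke^{-t^2/(3R)}$ for $0<t<1$. Taking $R=2K/M$ and $t=\delta/2$ gives $\eta\le(2K)^{1-1/(24\delta^2)}\to0$.

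We also have, for every $n$,

$$
\mathbb P(B\mid n\in\mathcal M)\le\eta,\qquad \mathbb P(B\mid n\notin\mathcal M)\le\eta. \tag{9}
$$

Indeed, either conditional distribution is obtained from $\mathcal M$ by exchanging $n$, when necessary, with a uniformly chosen index on the other side. Such an exchange changes $\mathbf H$ by at most $2K/M\le\delta/2$ in norm.

*Energy on the excluded sets:* We claim that

$$
\mathbb E\big[\|\mathbf b\|^2\mathbf 1_B\big]\le8\sqrt\eta\;\mathbb E\|\mathbf b\|^2. \tag{10}
$$

For the noise term in (6), this follows from (9). For the other term we work one coordinate at a time. After scaling, it suffices to treat $F=\sum_{n\in\mathcal M}f_n$, where $\sum_nf_n=0$ and $\sum_nf_n^2=1$.

Let $\mathcal S$ be $\mathcal M$ if $M\le N/2$, and its complement otherwise. Put $q=|\mathcal S|/N$. Then $\mathbb EF^2=c\ge q/2$, and

$$
F^2=\sum_{n\in\mathcal S}f_n^2+W,\qquad W=\sum_{\substack{n,m\in\mathcal S\\ n\ne m}}f_nf_m .
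$$

Put $s=\sum_nf_n^4\in[0,1]$. Summing out the last index with $\sum_nf_n=0$ gives the following sums over distinct indices:

$$
\sum f_n^2f_m^2=1-s,\qquad \sum f_n^2f_mf_i=2s-1,\qquad \sum f_nf_mf_if_j=-3(2s-1).
$$

Let $p_j$ be the probability that $j$ given distinct indices lie in $\mathcal S$, with $p_j=0$ for $j>|\mathcal S|$. Then $0\le p_4\le p_3\le p_2\le q^2$. The two index pairs in a term of $W^2$ share two, one, or no indices, so

$$
\mathbb EW^2=2p_2(1-s)+(4p_3-3p_4)(2s-1)\le6q^2 .
$$

By (9) and the Cauchy–Schwarz inequality,

$$
\mathbb E[F^2\mathbf 1_B]\le q\eta+q\sqrt{6\eta}\le4q\sqrt\eta\le8\sqrt\eta\;\mathbb EF^2 .
$$

This proves (10).

*Comparison of the errors:* On $\Omega$ the eigenvalues of $\mathbf H$ lie in $[1-\delta,1+\delta]$. By (3) and (10),

$$
\frac{1-8\sqrt\eta}{(1+\delta)^2}\,\mathbb E\|\mathbf b\|^2\le\mathbb E\big[\|\mathbf X_K-\mathbf X_T\|^2\mathbf 1_\Omega\big]\le\frac{\mathbb E\|\mathbf b\|^2}{(1-\delta)^2}.
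$$

The bounds on $\eta$ depend only on $K$ and $M$, so these inequalities can also be averaged over random positions. Dividing by $\mathbb P(\Omega)\to1$ gives (7). Since $N>M\to\infty$, Theorem 1 then gives (8). ∎
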